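# Computational Limits of Open-Set Learning: Polytopes with Few Vertices Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In *open-set learning* (OSL), a classifier is trained on known classes and must reject test samples from classes it has never seen. Existing generalization bounds say how many samples suffice, provided that an empirical objective is minimized exactly. We show that such guarantees cannot be attained efficiently, even for a single noise-free class that is uniform on a convex polytope $K\subset\mathbb R^d$ with $d+d^\gamma$ vertices, for any fixed $\gamma>0$. Here $n$ samples suffice for risk $\widetilde O(\mathrm{poly}(d)/n)$. Under the *learning with errors* (LWE) assumption, however, no polynomial-time algorithm does noticeably better than a constant classifier. Any efficiently learned region that covers a noticeable part of $K$ has volume $2^{d^{\Omega(1)}}\mathrm{vol}(K)$. For statistical query algorithms, the same conclusions hold unconditionally, up to $2^{d^{\Omega(1)}}$ queries. Simplices, which have $d+1$ vertices, are learnable from uniform samples in polynomial time by a theorem of Anderson, Goyal and Rademacher. Our result settles, in the negative, the case of polynomially many vertices that they left open.

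## 1 Introduction

A classifier obtained by supervised learning is normally evaluated on the classes that it was trained on. Once deployed, it also meets other classes. *Open-set learning* (OSL), introduced by Scheirer et al. (2013), asks the classifier to reject them. Since the unknown classes supply no training data, the learner has to find the region occupied by the known classes and accept little else.

The statistical side of this task has been studied in some depth. Fang et al. (2021) bound the estimation error of a classifier that minimizes an auxiliary risk, in which synthetic samples outside the known support stand in for the unknown classes. Later work gives conditions under which the task is learnable (Fang et al., 2024; Garov & Chaudhuri, 2025).

The purpose of this theory is to supply OSL algorithms with guarantees. Its general bounds, however, concern exact minimizers, and the algorithms used in practice are heuristics. This raises a basic question: *if the known region is simple and few samples determine it, can it be learned efficiently?*

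We study the question in a very favorable setting. There is one known class, its region is the convex hull of a few prototypes, and the training samples are uniform on that region. This is also a classical problem in computational learning theory. Frieze et al. (1996) learned parallelepipeds from uniform samples and asked about other convex bodies. Anderson et al. (2013) learned simplices, and noted that no efficient algorithm was known for polytopes with polynomially many vertices. We prove that none exists under the standard LWE assumption.

The proof uses the fact that the upper boundary of a convex hull is the optimal value of a linear program, and a linear program can evaluate a circuit. The difficulty is that the inputs are uniform points of a convex body, so they cannot be confined to the places where the evaluation is correct. In a direct encoding, an inverse-polynomial fraction of the points fall where the program misbehaves. The boundary there exposes the secret vertices, and a polynomial-time learner can wait for such points. We build a fault-tolerant program for which this fraction is exponentially small.

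Our contributions are the following.

- We show that, under LWE, polytopes with $d+d^\gamma$ vertices cannot be learned from uniform samples in polynomial time, even weakly and with any representation of the output. Under subexponential LWE, $d+\mathrm{polylog}(d)$ vertices are already hard.
- We obtain OSL problems that are statistically learnable at rate $\widetilde O(1/n)$, while every efficient algorithm has essentially the risk of a constant classifier.
- We prove an unconditional lower bound of $2^{d^{\Omega(1)}}$ for statistical query algorithms on the same polytopes.

## 2 Related Works

**Open-Set Learning Theory.** Scheirer et al. (2013) proposed to penalize the open space that a classifier accepts. Fang et al. (2021) derived generalization bounds through an auxiliary domain. Fang et al. (2024) and Garov & Chaudhuri (2025) studied the learnability of out-of-distribution detection. Lee et al. (2025) and Ben-David et al. (2026) studied learning from positive samples. The impossibility theorems for detection in this literature are information-theoretic. Our problems are information-theoretically easy.

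**Learning Convex Bodies.** Arbitrary convex bodies require $2^{\Omega(\sqrt d)}$ uniform samples (Goyal & Rademacher, 2009), but that bound does not apply to polytopes with few vertices. Such polytopes can be reconstructed from exact moments of high order (Gravin et al., 2012), which samples do not provide. Parallelepipeds and simplices are efficiently learnable from samples (Frieze et al., 1996; Anderson et al., 2013). We know of no earlier computational lower bound for learning polytopes with few vertices from uniform samples.

**Hardness of Learning.** The closest hardness result is due to Long & Warmuth (1994), who showed that polytopes given by their vertices are as hard to predict as circuits. Their model is distribution-free, so the examples can be placed exactly where the encoding works.

Several of our ingredients come from earlier work. Trevisan & Xhafa (1998) encoded circuits in linear programs with nonnegative coefficients. Klivans & Sherstov (2009) expressed lattice decryption through quadratic features. Daniely & Vardi (2021) and Chen et al. (2022) moved Boolean hardness to continuous inputs by switching a network off near rounding thresholds. Replication of faulty gates goes back to von Neumann (1956). Our statistical query bound ends with the usual second-moment argument (Blum et al., 1994; Kearns, 1998). The new step is Theorem 2, which achieves fault tolerance inside a convex body under its own uniform distribution.

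## 3 Theoretical Analysis of OSL

This section defines the problem, constructs the hard domains and states the results. Appendices B–E contain the proofs.

### 3.1 Problem Setting and Concepts

One known class is enough for our purposes. A classifier is then described by the region $E\subset\mathbb R^d$ that it accepts as known.

**Problem 1 (Open-Set Learning).** A domain $P$ consists of a known distribution $P_k$ and an unknown distribution $P_u$ on $\mathbb R^d$. Given i.i.d. samples from $P_k$, find a region $E$ with small partial risks
$$R_{P,k}(E)=1-P_k(E),\qquad R_{P,u}(E)=P_u(E).$$

Following Fang et al. (2021), the *$\alpha$-risk* is $R_P^\alpha=(1-\alpha)R_{P,k}+\alpha R_{P,u}$. We write $\mu_K$ for the uniform distribution on a set $K$.

**Definition 1 (Polytope Domain).** A domain is an *$m$-polytope domain* if $P_k=\mu_K$ for a full-dimensional polytope $K$ with at most $d+m$ vertices, and $P_u$ has a density that vanishes on $K$ and is at most $2/\mathrm{vol}(K)$.

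In such a domain the region $K$ has risk zero.

**Definition 2 (Running Time).** A randomized algorithm *runs in time $T$* if it reads binary digits of its samples, halts within $T$ steps, and outputs a Boolean circuit of size at most $T$. The circuit decides membership in $E\subset[0,1]^d$ from the first $T$ digits of each coordinate.

No hypothesis space is imposed. The output may be a neural network, a kernel machine or anything else that can be evaluated efficiently.

**Definition 3 (Failure).** A region $E$ *fails at level $\delta$* on an $m$-polytope domain if both of the following hold:

- (F1) $R_{P,k}(E)+R_{P,u}(E)\ge1-\delta$;
- (F2) either $\mu_K(E)<\delta$ or $\mathrm{vol}(E)\ge 2^{m^{1/100}}\mathrm{vol}(K)$.

Condition (F1) gives $R^\alpha_P(E)\ge(1-\delta)\min\{\alpha,1-\alpha\}$ for every $\alpha$, and a constant classifier attains $\min\{\alpha,1-\alpha\}$. Condition (F2) concerns open space and does not involve $P_u$.

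Let $q=2^\nu$. An *LWE pair* with secret $s\in\mathbb Z_q^\nu$ and noise $\eta$ is a pair $(a,b)$, where $a$ is uniform in $\mathbb Z_q^\nu$ and
$$b=\langle a,s\rangle/q+e \pmod 1,\qquad e\sim\mathcal N(0,\eta^2).$$
The problem $\mathrm{LWE}(\nu,\eta)$ is to distinguish independent LWE pairs, sharing one uniformly random secret, from independent uniform elements of $\mathbb Z_q^\nu\times\mathbb R/\mathbb Z$.

**Assumption 1 (Hardness of LWE).**

(a) *Polynomial version.* For every constant $C$, circuits of polynomial size have advantage $\nu^{-\omega(1)}$ for $\mathrm{LWE}(\nu,\nu^{-C})$.

(b) *Subexponential version.* For some $c_0\in(0,1)$ and all large $\nu$, circuits of size $2^{\nu^{c_0}}$ have advantage at most $2^{-\nu^{c_0}}$ for $\mathrm{LWE}(\nu,2^{-\nu^{c_0}})$.

**Remark 1.** Both versions are standard. Version (a) follows from the worst-case hardness, for circuits, of approximating the length of a shortest lattice vector within every polynomial factor (Regev, 2009; Peikert, 2009; Brakerski et al., 2013).

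### 3.2 Estimation Error without a Time Limit

Polytope domains are easy when computation is free.

**Theorem 1.** *There is a learning rule that, on every $m$-polytope domain and given $n\ge2$ samples, returns with probability at least $1-\delta$ a region $\widehat E$ satisfying*
$$R_{P,k}(\widehat E)+R_{P,u}(\widehat E)+\frac{\mathrm{vol}(\widehat E\,\triangle\,K)}{\mathrm{vol}(K)}
=O\!\left(\frac{d^2(d+m)\log(d+m)\log n+\log(1/\delta)}{n}\right).$$

This is a direct consequence of known VC bounds. We include it as the benchmark for the lower bounds.

### 3.3 Construction of a Fault-Tolerant Linear Program

Fix an integer $r\ge6$ and let $G=[r]^2\times\{0,1\}^2$. A *table* is an array $A=(A_{jg})$ with entries in $[0,2]$, where $j\in\{0,\dots,r\}$ and $g\in G$. It defines a maximum of quadratic functions of $\sigma\in\{0,1\}^r$:
$$f_A(\sigma)=\max_j\sum_{i,i'\in[r]}A_{j,(i,i',\sigma_i,\sigma_{i'})}.\tag{1}$$

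Set $L=256r^4+1$ and $\theta=(L+1)/2-r$. Our program has nonnegative variables in four layers:

- layer 0 contains $t_{i,l,c}$ for $i\in[r]$, $l\in[L]$, $c\in\{0,1\}$;
- layer 1 contains $z^\rho_{i,c}$ for $i\in[r]$, $c\in\{0,1\}$, in $r$ replicas $\rho\in[r]$;
- layer 2 contains $w_g^\rho$ for $g\in G$, in $r$ replicas $\rho\in[r]$;
- layer 3 contains a single variable $v$.

The constraints are as follows, for all values of the indices, with $g=(i,i',c,c')$ in (4):
$$t_{i,l,0}+t_{i,l,1}\ge1,\tag{2}$$
$$z^\rho_{i,c}+\sum_l t_{i,l,c}\ge\theta,\tag{3}$$
$$w^\rho_g+z^{\rho'}_{i,c}\ge1,\qquad w^\rho_g+z^{\rho'}_{i',c'}\ge1,\qquad w^\rho_g+z^{\rho'}_{i'',0}+z^{\rho'}_{i'',1}\ge1,\tag{4}$$
$$v+\sum_gA_{jg}w^\rho_g\ge\sum_gA_{jg}.\tag{5}$$
There are $N=2rL+2r^2+4r^3+1$ variables and $M=O(r^5)$ constraints. All coefficients are nonnegative, and only (5) depends on $A$.

**Definition 4 (Value Function).** Let $\omega=N^{-5}$. A *price vector* $p\in\mathbb R_+^N$ assigns a price $p_e$ to each variable $e$. A variable in layer $h$ costs $\omega^hp_e$ per unit. We write $\mathrm{val}_A(p)$ for the minimum total cost subject to (2)–(5).

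The prices also encode an input. We call a pair $(i,l)$ a *ballot*, and set
$$\sigma_i(p)=1\iff p_{i,l,1}>p_{i,l,0}\ \text{ for more than half of the } l\in[L].$$
Let $\Delta=\{p\in\mathbb R^N_+:\|p\|_1=1\}$, equipped with its uniform distribution.

**Theorem 2 (Locality).** *There are sets $\Gamma'\subset\Gamma\subset\Delta$ such that the following hold for all tables $A,A'$.*

1. *$\Gamma$ has probability at least $1-2^{-r}$, and every $p\in\Gamma$ satisfies*
$$|\mathrm{val}_A(p)-\mathrm{val}_{A'}(p)|\le|f_A(\sigma(p))-f_{A'}(\sigma(p))|.$$
2. *$\Gamma'$ has probability at least $1/5$, and $\sigma(p)$ is uniform conditionally on $\Gamma'$. Every $p\in\Gamma'$ satisfies $p_v\ge1/(2N)$ and*
$$\mathrm{val}_A(p)-\mathrm{val}_{A'}(p)=\omega^3p_v\big(f_A(\sigma(p))-f_{A'}(\sigma(p))\big).$$

Outside an exponentially small set, the value therefore depends on $A$ through the single number $f_A(\sigma(p))$. Two mechanisms are responsible. The threshold $\theta$ switches the output off before a close vote could activate a second input. Replication removes the effect of an unusually cheap variable: raising it gains nothing, because the next layer must also be satisfied for every other replica.

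### 3.4 Construction of the Hard Domain

Let $\nu\ge2$ and $r=\nu^2+2$. We identify $(\sigma_3,\dots,\sigma_r)$ with the binary digits of a vector $a\in\mathbb Z_q^\nu$. For a secret $s$, define $\kappa\in[0,1)^r$ as follows. Put $\kappa_1=1/2$ and $\kappa_2=1/4$. If $\sigma_i$ is the digit of weight $2^h$ in the coordinate $a_u$, let $\kappa_i$ be the fractional part of $2^hs_u/q$. Then
$$\langle\kappa,\sigma\rangle\equiv\frac{\sigma_1}2+\frac{\sigma_2}4+\frac{\langle a,s\rangle}q\pmod1.\tag{6}$$
The table of the secret is
$$A(s)_{j,(i,i',c,c')}=1-(\kappa_ic-j/r)(\kappa_{i'}c'-j/r)\in[0,2].$$
Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. Since $0\le\langle\kappa,\sigma\rangle\le r$, Eq. (1) gives
$$f_{A(s)}(\sigma)=\max_j\big(r^2-(\langle\kappa,\sigma\rangle-j)^2\big)=r^2-\|\langle\kappa,\sigma\rangle\|_{\mathbb T}^2.\tag{7}$$

Each table defines a cone
$$\mathcal C_A=\{(p,y)\in\mathbb R_+^N\times\mathbb R:\ 0\le y\le\mathrm{val}_A(p)\}.$$
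The secret affects only a small part of this cone, so we combine many copies. Set
$$B=2rN^{17},\qquad D(\nu)=B(N+M)=O(r^{91}).$$
For $d\ge D(\nu)$ and $\mathbf s=(s^1,\dots,s^B)\in(\mathbb Z_q^\nu)^B$, define
$$K_{\mathbf s}=\Big\{\big((p^\beta,y^\beta)_{\beta\in[B]},\,o\big):\ (p^\beta,y^\beta)\in\mathcal C_{A(s^\beta)},\ \ o\in\mathbb R_+^{d-B(N+1)},\ \ \sum_\beta\|p^\beta\|_1+\|o\|_1\le1\Big\}.$$

The unknown class will be a mirror image of this set. Let $\pi$ be the permutation of the variables that exchanges the labels $0$ and $1$ attached to the first input bit. It flips $c$ in $t_{1,l,c}$ and in $z^\rho_{1,c}$. In $w^\rho_{(i,i',c,c')}$ it flips $c$ if $i=1$, and flips $c'$ if $i'=1$. For $I\subset[B]$, let $\pi_I$ apply $\pi$ to the vectors $p^\beta$ with $\beta\in I$. Each $\pi_I$ is a fixed permutation of the coordinates of $\mathbb R^d$.

**Definition 5 (Mirror Domain).** Let $K=K_{\mathbf s}$ and $K'=\pi_{[B]}K$. The *mirror domain* has $P_k=\mu_K$ and $P_u=\mu_{K'\setminus K}$. Let $U_K$ be the average of $\mu_{\pi_IK}$ over all $I\subset[B]$. The *detection gap* of a region $E$ is
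$$\mathrm{gap}_K(E)=\max\big\{|\mu_K(E)-\mu_{K'}(E)|,\ |\mu_K(E)-U_K(E)|\big\}.$$

**Theorem 3.** *For every $\mathbf s$, the set $K=K_{\mathbf s}$ is a polytope with at most $d+D(\nu)$ vertices, whose coordinates are rationals with $\mathrm{poly}(\nu)$ bits. It lies in $[0,1]^d$, contains a cube of side $1/(2d)$, and satisfies*
$$\mathrm{vol}(K\cap K')\le e^{-2r}\mathrm{vol}(K).$$
*The mirror domain is a $D(\nu)$-polytope domain, and every measurable $E$ satisfies*
$$R_{P,k}(E)+R_{P,u}(E)\ge1-\mathrm{gap}_K(E)-e^{-2r},$$
$$\mathrm{vol}(E)\ge e^r\big(\mu_K(E)-\mathrm{gap}_K(E)\big)_+^2\,\mathrm{vol}(K).$$

In particular, these polytopes are well conditioned and have short descriptions.

### 3.5 Main Theoretical Results

From now on $\mathbf s$ is uniformly random. Probabilities are over $\mathbf s$, the samples and the coins of the algorithm.

**Theorem 4 (Reduction).** *Suppose that an algorithm runs in time $T$ and outputs $\widehat E$ on samples from $K=K_{\mathbf s}$. For every $\eta\in(0,1)$, some randomized circuit of size $\mathrm{poly}(T,d)$ has advantage at least*
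$$\frac14\,\mathbb E\big[\mathrm{gap}_K(\widehat E)^2\big]-(T+5)B\big((7/8)^r+r2^{-r}+r\eta\big)$$
*for $\mathrm{LWE}(\nu,\eta)$.*

For large $m$ and $d\ge m$, let $\nu$ be the largest integer with $D(\nu)\le m$. We denote the resulting random mirror domain in $\mathbb R^d$ by $P^{d,m}$. It is an $m$-polytope domain, so Theorem 1 applies to it.

**Theorem 5 (Hardness of OSL).**

(a) *Suppose that Assumption 1(a) holds. Fix $\gamma\in(0,1]$ and $C\ge1$, and let $m=\lfloor d^\gamma\rfloor$. For all large $d$, every algorithm running in time $d^C$ fails at level $d^{-C}$ on $P^{d,m}$ with probability at least $1-d^{-C}$.*

(b) *Suppose that Assumption 1(b) holds, and let $c_1=c_0/200$. For all large $d$ and $(\log_2d)^{1/c_1}\le m\le d$, every algorithm running in time $2^{m^{c_1}}$ fails at level $2^{-m^{c_1}}$ on $P^{d,m}$ with probability at least $1-2^{-m^{c_1}}$.*

**Corollary 1 (Hardness of Learning Polytopes).** *Fix $\gamma\in(0,1]$ and $\epsilon<1$. Under Assumption 1(a), there is no polynomial-time algorithm that, given uniform samples from an arbitrary polytope $K\subset\mathbb R^d$ with at most $d+d^\gamma$ vertices, outputs with probability at least $1/2$ a polytope $\widehat K$ such that*
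$$\mathrm{vol}(\widehat K\,\triangle\,K)\le\epsilon\,\mathrm{vol}(K).$$
*The output may be given by vertices or by facets. Under Assumption 1(b), the same holds for $d+(\log d)^{O(1)}$ vertices.*

Our last result needs no assumption. A *statistical query algorithm* with tolerance $\tau$ (Kearns, 1998) adaptively chooses measurable functions $\psi:\mathbb R^d\to[-1,1]$. For each, it receives an adversarially chosen number within $\tau$ of $\int\psi\,d\mu_K$. It may use unlimited computation and output any measurable region.

**Theorem 6 (Unconditional Lower Bound).** *Let $m$ be large, $d\ge m$ and $\delta=2^{-m^{1/200}}$. For every statistical query algorithm that makes at most $1/\delta$ queries with tolerance $\delta$, there are valid answers under which it fails at level $\delta$ on $P^{d,m}$ with probability at least $1-\delta$.*

## 4 A Reduction from LWE to OSL

By Theorem 2, testing whether a random point lies in $\mathcal C_{A(s)}$ requires just one value of $f_{A(s)}$. One LWE pair supplies that value approximately. For $\xi\in[0,1/4]$, let $A_\xi$ be the table with all entries equal to $1-\xi/r^2$, so that $f_{A_\xi}\equiv r^2-\xi$. The reduction receives a stream of pairs $(a,b)$, has a parameter $J$, and proceeds in five steps.

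**Step 1 (Randomize the Secrets).** Draw independent uniform shifts $\tilde s^1,\dots,\tilde s^B\in\mathbb Z_q^\nu$ once. Whenever a pair $(a,b)$ is used for block $\beta$, add $\langle a,\tilde s^\beta\rangle/q$ to $b$.

**Step 2 (Encode a Pair as Prices).** Take a fresh pair. Form $\sigma$ from two random bits $\sigma_1,\sigma_2$ and the digits of $a$. Draw $p$ uniformly from $\Delta$. For each $i$ with $\sigma_i(p)\ne\sigma_i$, exchange $p_{i,l,0}$ and $p_{i,l,1}$ for all $l$.

**Step 3 (Sample a Block).** Put $\varphi=b+\sigma_1/2+\sigma_2/4$ and $\xi=\|\varphi\|_{\mathbb T}^2$. Draw $y$ uniformly from $[0,1]$, and accept $(p,y)$ if $y\le\mathrm{val}_{A_\xi}(p)$. Otherwise return to Step 2. After $J$ rejections, use the default point $(\mathbf 1/N,0)$.

**Step 4 (Assemble a Sample).** Obtain one point $(p^\beta,y^\beta)$ for each block. Draw a uniform point of $\{x\in\mathbb R_+^d:\|x\|_1\le1\}$. Add its first $B(N+1)$ coordinates in groups of $N+1$ to obtain $R_1,\dots,R_B$, and let $o$ be the remaining coordinates. Output $\big((R_\beta p^\beta,R_\beta y^\beta)_\beta,\,o\big)$.

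**Step 5 (Train and Test).** Run the OSL algorithm on $T$ samples from Step 4, and let $h$ be the indicator of its output. Generate four further samples $X_1,\dots,X_4$. With probability $1/2$ set $I=I'=[B]$, and otherwise draw $I,I'$ as independent uniform subsets of $[B]$. Answer "LWE" with probability
$$\frac12+\frac12\big(h(X_1)-h(\pi_IX_2)\big)\big(h(X_3)-h(\pi_{I'}X_4)\big).\tag{8}$$

## 5 Discussion

**Relation with Auxiliary Risk Minimization.** Our results are consistent with the bounds of Fang et al. (2021), which assume a smooth density ratio and an exact minimizer. Theorem 5 covers every polynomial-time way of choosing auxiliary samples, estimating weights and training a network. A guarantee for such a procedure needs assumptions beyond realizability, convexity, uniform density and polynomial VC dimension.

**Relation with Exposure to Unknown Samples.** Labeled unknown samples do not help on the mirror domain. The learner can already produce them, up to total variation $e^{-2r}$ each, by applying the public permutation $\pi_{[B]}$ to known samples.

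**Relation with Score-Based Detection.** Given a score function, threshold it at the score of a fresh known sample, breaking ties at random. The expected difference between the known and unknown acceptance rates is $\mathrm{AUROC}-1/2$. Theorem 5(a) therefore limits the expected AUROC of every efficiently learned score to $1/2+d^{-\omega(1)}$.

**Remaining Problems in OSL Theory.** Our bounds are asymptotic and the polynomial $D(\nu)$ has large degree. Our polytopes also have exponentially many facets, so the results concern only the vertex description. Three questions seem natural.

1. *What is the smallest $m$ for which $d+m$ vertices are hard?*
2. *Does the problem become tractable when the vertices are randomly perturbed?*
3. *Can hardness be based on one-way functions alone?*

## 6 Conclusion and Future Work

We have shown that OSL can be statistically easy and computationally intractable for a single class that is uniform on the convex hull of slightly more than $d$ points. In particular, under LWE the efficient learnability of simplices does not extend to polytopes with polynomially many vertices. The proof rests on a linear program whose value at random prices reveals only one evaluation of a hidden function. An important next step is to identify conditions on learned representations that exclude this behavior and allow efficient algorithms with guarantees.

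---

## Appendix A: Notations and Concepts

| Notation | Description |
|---|---|
| $d$, $d+m$, $n$ | dimension, bound on the number of vertices, sample size |
| $\nu$, $q$, $\eta$ | LWE dimension, modulus, noise |
| $r$ | number of input bits and of replicas |
| $L$, $\theta$ | ballots per input bit, threshold in (3) |
| $N$, $M$, $\omega$ | numbers of variables and constraints, layer weight $N^{-5}$ |
| $A$, $f_A$, $\mathrm{val}_A$ | table, its function, value of its program |
| $B$, $\pi_I$ | number of blocks, mirror map on the blocks in $I$ |
| $K$, $K'$, $U_K$ | known polytope, its mirror image, mixture of all partial mirror images |

We use the inequalities $2rL\le N\le4rL$ and $N\ge512r^5$ without comment. We also write
$$F_A=\{(p,y)\in\mathcal C_A:p\in\Delta\},$$
and let $|F|$ denote the probability of a set $F$ under the uniform distribution on $\Delta\times[0,1]$.

The assignment $t=\mathbf 1$, $z=0$, $w=\mathbf 1$, $v=0$ is feasible. Together with (2), this gives
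$$\sum_{i,l}\min\{p_{i,l,0},p_{i,l,1}\}\le\mathrm{val}_A(p)\le\|p\|_1.\tag{9}$$
A uniform point of $\Delta$ is a vector of independent standard exponentials divided by its sum, and it is independent of that sum. The left side of (9) therefore has mean $rL/(2N)\ge1/8$ on $\Delta$. Hence
$$F_A\subset\Delta\times[0,1]\qquad\text{and}\qquad|F_A|\ge1/8.\tag{10}$$

## Appendix B: Proof of Theorem 1

We use two published results. The class of convex hulls of at most $k$ points in $\mathbb R^d$ has VC dimension $O(d^2k\log k)$ (Kupavskii, 2020). For a class of VC dimension $V$, with probability at least $1-\delta$, every member that contains all of $n$ i.i.d. samples has probability at least $1-\epsilon_n$, where $\epsilon_n=O((V\log n+\log(1/\delta))/n)$ (Blumer et al., 1989).

Among the convex hulls of at most $d+m$ points that contain the samples, choose $\widehat E$ with volume within a factor $1+1/n$ of the infimum. If $n\le d$, take the hull of the samples. Since $K$ is a candidate, $\mathrm{vol}(\widehat E)\le(1+1/n)\mathrm{vol}(K)$.

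On the event above, $R_{P,k}(\widehat E)=\mathrm{vol}(K\setminus\widehat E)/\mathrm{vol}(K)\le\epsilon_n$. Consequently,
$$\mathrm{vol}(\widehat E\setminus K)=\mathrm{vol}(\widehat E)-\mathrm{vol}(\widehat E\cap K)\le(\epsilon_n+1/n)\mathrm{vol}(K).$$
Definition 1 now gives $R_{P,u}(\widehat E)\le2(\epsilon_n+1/n)$. ∎

## Appendix C: Proof of Theorem 2

The function $\mathrm{val}_A$ is homogeneous of degree one, and $\sigma(p)$ is invariant under scaling. We therefore take the prices to be independent standard exponentials, and normalize at the end.

**Step 1.** Call a ballot *close* if $|p_{i,l,0}-p_{i,l,1}|\le N^{-2}$. Call $p$ *good* if:

- (G1) $\|p\|_1\le2N$;
- (G2) in each of layers 1 and 2, some replica has all its prices at least $1/N$;
- (G3) at most $r$ ballots are close.

We claim that $p$ is good with probability at least $1-2^{-r}$.

Since $\mathbb Ee^{p_e/2}=2$, condition (G1) fails with probability at most $(2/e)^N$. A replica has at most $4r^2$ variables, so (G2) fails with probability at most $2(4r^2/N)^r$. The ballots are independent and each is close with probability at most $N^{-2}$, so (G3) fails with probability at most $(rL/N^2)^r\le N^{-r}$. The sum of these bounds is below $2^{-r}$.

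In Steps 2–4 we fix a good $p$ and write $\sigma=\sigma(p)$.

**Step 2.** Define
$$Z(t)_{i,c}=\Big(\theta-\sum_lt_{i,l,c}\Big)_+,$$
$$W(z)_{(i,i',c,c')}=1-\min\Big\{1,\ z_{i,c},\ z_{i',c'},\ \min_{i''}(z_{i'',0}+z_{i'',1})\Big\},$$
$$V_A(w)=\Big(\max_j\sum_gA_{jg}(1-w_g)\Big)_+.$$
These maps are coordinatewise nonincreasing. Their Lipschitz constants in the sup norm are at most $L$, $2$ and $8r^2$, respectively. Together with nonnegativity, constraints (3)–(5) say exactly that
$$z^\rho\ge Z(t),\qquad w^\rho\ge W(z^{\rho'}),\qquad v\ge V_A(w^\rho)\qquad\text{for all }\rho,\rho'.$$

For $t\ge0$ satisfying (2), put $\bar z=Z(t)$, $\bar w=W(\bar z)$ and $\bar v=V_A(\bar w)$. Using these values in all replicas gives a feasible solution, which we call the *canonical extension* of $t$. We claim that no feasible extension of $t$ is cheaper.

Let $(t,z,w,v)$ be feasible, and let $\rho_1,\rho_2$ be the replicas provided by (G2) in layers 1 and 2. Put
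$$e_1=\|z^{\rho_1}-\bar z\|_\infty,\qquad w'=W(z^{\rho_1}),\qquad e_2=\|w^{\rho_2}-w'\|_\infty.$$
We compare the cost with that of the canonical extension, layer by layer.

- In layer 1, every replica satisfies $z^\rho\ge\bar z$. The excess cost is thus at least $\omega e_1/N$.
- In layer 2, every replica satisfies $w^\rho\ge w'$, and $w'\ge\bar w-2e_1\mathbf 1$. By (G1) and (G2), the excess cost is at least $\omega^2(e_2/N-4Ne_1)$.
- In layer 3, monotonicity gives $w'\le\bar w$, so $w^{\rho_2}\le\bar w+e_2\mathbf 1$. Hence $v\ge V_A(w^{\rho_2})\ge\bar v-8r^2e_2$, and the excess cost is at least $-2N^2\omega^3e_2$.

The total excess is at least
$$\omega e_1\Big(\frac1N-4N\omega\Big)+\omega^2e_2\Big(\frac1N-2N^2\omega\Big)\ge0,$$
which proves the claim. It follows that
$$\mathrm{val}_A(p)=\min_t\Big\{\sum_{i,l,c}p_{i,l,c}\,t_{i,l,c}+H_A(t)\Big\},\tag{11}$$
where $t\ge0$ ranges over the solutions of (2), and $H_A(t)$ is the cost of layers 1–3 in the canonical extension. The minimum is attained, because the linear program is feasible and bounded below.

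**Step 3.** We claim that every minimizer of (11) belongs to
$$\mathcal T=\{t\ge0:\ t\text{ satisfies (2), and }Z(t)_{i,1-\sigma_i}=0\text{ for all }i\}.$$

By (G1), the Lipschitz constant of $H_A$ in the sup norm is at most
$$2N\max\{\omega L,\ 2\omega^2L,\ 16r^2\omega^3L\}=2NL\omega\le N^{-3}.\tag{12}$$
Consider a ballot $(i,l)$ that is not close, and let $c$ be its cheaper side. Suppose that $t_{i,l,c}=1-\epsilon$ with $\epsilon>0$. Then $t_{i,l,1-c}\ge\epsilon$. Moving an amount $\epsilon$ from side $1-c$ to side $c$ preserves feasibility and changes the objective by at most $-\epsilon N^{-2}+\epsilon N^{-3}<0$. So every minimizer has $t_{i,l,c}\ge1$.

By the definition of $\sigma_i$ and by (G3), side $1-\sigma_i$ is the cheaper side in at least $(L+1)/2-r=\theta$ ballots that are not close. Thus $\sum_lt_{i,l,1-\sigma_i}\ge\theta$, which proves the claim.

**Step 4.** For $t\in\mathcal T$, let $\lambda(t)=\min\{1,\min_iZ(t)_{i,\sigma_i}\}\in[0,1]$. The definition of $W$ gives
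$$1-W(Z(t))_{(i,i',c,c')}=\begin{cases}\lambda(t),&c=\sigma_i\text{ and }c'=\sigma_{i'},\\0,&\text{otherwise.}\end{cases}$$
Therefore $V_A(W(Z(t)))=\lambda(t)f_A(\sigma)$. By Step 3,
$$\mathrm{val}_A(p)=\min_{t\in\mathcal T}\big\{\Phi(t)+\omega^3p_v\,\lambda(t)f_A(\sigma)\big\},\tag{13}$$
where $\Phi(t)$ is the cost of layers 0–2 in the canonical extension. None of $\mathcal T$, $\Phi$ and $\lambda$ depends on $A$. Hence
$$|\mathrm{val}_A(p)-\mathrm{val}_{A'}(p)|\le\omega^3p_v\,|f_A(\sigma)-f_{A'}(\sigma)|.$$
Let $\Gamma=\{p/\|p\|_1:p\ne0\text{ is good}\}$. Dividing by $\|p\|_1$ and using Step 1 proves part 1.

**Step 5.** Call a good $p$ *clear* if:

- no ballot is close, and every price in layer 0 exceeds $N^{-2}$;
- for each $i$, side $\sigma_i(p)$ is cheaper in at most $\theta-1$ ballots;
- $p_v\ge1$.

The first condition fails with probability at most $3rL/N^2\le2/N$. The second fails for a given $i$ only if a $\mathrm{Binomial}(L,1/2)$ variable lies in $[\theta,L-\theta]$. This interval contains $2r$ integers, each of probability at most $L^{-1/2}\le1/(16r^2)$. So the second condition fails with probability at most $1/8$. Thus $p$ is clear with probability at least
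$$e^{-1}-\frac18-\frac2N-2^{-r}\ge\frac15.$$

Let $p$ be clear. Let $t^*$ equal $1$ on the cheaper side of every ballot and $0$ on the other side. By Step 3, every minimizer of (11) satisfies $t\ge t^*$. Every price in layer 0 exceeds the Lipschitz constant (12), so replacing any $t\ge t^*$, $t\neq t^*$, by $t^*$ strictly lowers the objective. Hence $t^*$ is the minimizer for every table. The second condition gives $\lambda(t^*)=1$, and (13) yields
$$\mathrm{val}_A(p)=\Phi(t^*)+\omega^3p_vf_A(\sigma(p)).$$

Let $\Gamma'=\{p/\|p\|_1:p\text{ is clear}\}$. On this set the identity in part 2 holds, and $p_v\ge1/(2N)$ by (G1). Finally, exchanging $p_{i,l,0}$ and $p_{i,l,1}$ for a fixed $i$ and all $l$ preserves $\Gamma'$ and the uniform distribution, and it flips only $\sigma_i$. So $\sigma(p)$ is uniform conditionally on $\Gamma'$. ∎

## Appendix D: Proof of Theorem 3

**Step 1.** We first count the vertices. Write constraints (2)–(5) as $\langle\mathbf m_k,u\rangle\ge\zeta_k$ for $k\in[M]$, where $u\ge0$ is the vector of all variables. Each $\mathbf m_k$ is nonnegative and nonzero, and $\zeta_k\ge0$. Let $\Omega$ be the diagonal matrix of the layer weights $\omega^h$. Linear programming duality gives
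$$\mathrm{val}_A(p)=\max\Big\{\sum_k x_k\zeta_k:\ x\ge0,\ \ \sum_kx_k\Omega^{-1}\mathbf m_k\le p\Big\}.$$
Scaling down an optimal $x$ realizes every value in $[0,\mathrm{val}_A(p)]$. Hence $\mathcal C_A$ is the convex cone generated by the $M$ vectors $(\Omega^{-1}\mathbf m_k,\zeta_k)$ and the $N$ vectors $(\mathbf e,0)$, where $\mathbf e$ is a coordinate vector.

It follows that $K$ is the convex hull of the origin, the $d-B(N+1)$ coordinate vectors of the component $o$, and the $N+M$ generators of each block, scaled so that $\|p\|_1=1$. The number of these points is
$$1+d-B(N+1)+B(N+M)\le d+D(\nu),$$
and their coordinates are rationals with $\mathrm{poly}(\nu)$ bits.

The upper bound in (9) gives $K\subset[0,1]^d$. By the lower bound in (9), $K$ contains every point whose coordinates $y^\beta$ lie in $[0,1/(2d)]$ and whose other coordinates lie in $[1/(2d),1/d]$.

**Step 2.** Let $A=A(s)$, and let $\pi$ act on $F_A$ through $p$. We claim that
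$$|F_A\setminus\pi F_A|\ge N^{-17}.\tag{14}$$

The involution $\pi$ preserves the layers and the system (2)–(4). It turns (5) into the corresponding constraints for a table $A^\pi$, obtained by permuting the columns of $A$. Thus $\mathrm{val}_A(\pi p)=\mathrm{val}_{A^\pi}(p)$. Moreover, $f_{A^\pi}(\sigma)$ is the value of $f_A$ at $\sigma$ with its first bit flipped.

Put $\varphi=\langle\kappa,\sigma\rangle$. Flipping $\sigma_1$ adds $1/2$ to $\varphi$ modulo 1, so (7) gives
$$f_A(\sigma)-f_{A^\pi}(\sigma)=\Big(\frac12-\|\varphi\|_{\mathbb T}\Big)^2-\|\varphi\|_{\mathbb T}^2=\frac14-\|\varphi\|_{\mathbb T}.$$
By (6), for any $\sigma_3,\dots,\sigma_r$, at least one of the four choices of $(\sigma_1,\sigma_2)$ gives $\|\varphi\|_{\mathbb T}\le1/8$. Part 2 of Theorem 2 now shows that
$$|F_A\setminus\pi F_A|=\mathbb E_{p\in\Delta}\big(\mathrm{val}_A(p)-\mathrm{val}_{A^\pi}(p)\big)_+\ge\frac15\cdot\frac14\cdot\frac{\omega^3}{2N}\cdot\frac18\ge N^{-17}.$$

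**Step 3.** Write a nonzero point of $\mathcal C_A$ as $R\cdot(p,y)$ with $R>0$ and $(p,y)\in F_A$. In these coordinates, Lebesgue measure on $\mathbb R^{N+1}$ is proportional to $R^N\,dR$ times the uniform measure on $\Delta\times[0,1]$. This gives the following description of $\mu_K$.

> **Product form.** The $B$ normalized blocks are independent and uniform on the sets $F_\beta=F_{A(s^\beta)}$. They are independent of $(R_1,\dots,R_B,o)$, which has density proportional to $\prod_\beta R_\beta^N$ on the nonnegative vectors with sum at most 1.

Let $\epsilon_\beta=|F_\beta\setminus\pi F_\beta|/|F_\beta|$, which is at least $N^{-17}$ by (14). The maps $\pi_I$ preserve the radii $R_\beta$. The product form therefore gives
$$\frac{\mathrm{vol}(\pi_IK\cap\pi_{I'}K)}{\mathrm{vol}(K)}=\prod_{\beta\in I\triangle I'}(1-\epsilon_\beta).\tag{15}$$
In particular, $\mathrm{vol}(K\cap K')/\mathrm{vol}(K)\le e^{-BN^{-17}}=e^{-2r}$. So $P_u=\mu_{K'\setminus K}$ has density at most $2/\mathrm{vol}(K)$, and it is within total variation $e^{-2r}$ of $\mu_{K'}$. Hence
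$$R_{P,k}(E)+R_{P,u}(E)\ge1-\mu_K(E)+\mu_{K'}(E)-e^{-2r}\ge1-\mathrm{gap}_K(E)-e^{-2r}.$$

**Step 4.** Let $u_K$ be the density of $U_K$. Averaging (15) over independent uniform $I,I'$ gives
$$\int u_K^2=\frac1{\mathrm{vol}(K)}\prod_\beta\Big(1-\frac{\epsilon_\beta}2\Big)\le\frac{e^{-r}}{\mathrm{vol}(K)}.$$
By the Cauchy–Schwarz inequality, $U_K(E)^2\le e^{-r}\mathrm{vol}(E)/\mathrm{vol}(K)$. Since $U_K(E)\ge(\mu_K(E)-\mathrm{gap}_K(E))_+$, the volume bound follows. ∎

## Appendix E: Proofs of Theorems 4, 5 and 6

We call Steps 2–4 of Section 4 the *sampler*. Each run reserves $J$ fresh pairs for each block.

**Lemma 1.**

(a) *Suppose that, for each $\beta$, the pairs used for block $\beta$ are independent LWE pairs with secret $s^\beta$ and noise $\eta\ge0$. Then the output of the sampler is within total variation*
$$\varepsilon(J,\eta)=B\big((7/8)^J+J2^{-r}+J\eta\big)$$
*of $\mu_{K_{\mathbf s}}$.*

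(b) *Suppose that the pairs are independent and uniform on $\mathbb Z_q^\nu\times\mathbb R/\mathbb Z$, or on $\mathbb Z_q^\nu\times q^{-1}\mathbb Z/\mathbb Z$. Then the output distribution is invariant under every $\pi_I$.*

*Proof.* The exchanges in Step 2 preserve the uniform distribution on $\Delta$. Up to null sets, they permute the $2^r$ cells on which $\sigma(p)$ is constant. Given $\sigma$, the resulting $p$ is thus uniform on the cell of $\sigma$. Since $\sigma$ is uniform, the proposal $(p,y)$ is uniform on $\Delta\times[0,1]$, and $\sigma(p)=\sigma$ almost surely.

(a) Consider one trial for a block with secret $s$. By (6), $\varphi\equiv\langle\kappa,\sigma\rangle+e$. The function $\|\cdot\|_{\mathbb T}^2$ is 1-Lipschitz, so (7) gives $|f_{A_\xi}(\sigma)-f_{A(s)}(\sigma)|\le|e|$. For $p\in\Gamma$, Theorem 2 then yields
$$|\mathrm{val}_{A_\xi}(p)-\mathrm{val}_{A(s)}(p)|\le|e|.$$
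The variable $y$ is uniform and independent of $(p,e)$. The decision in Step 3 therefore differs from membership in $F_{A(s)}$ with probability at most $2^{-r}+\mathbb E|e|\le2^{-r}+\eta$.

Couple the sampler with exact rejection sampling from $F_{A(s)}$ on the same proposals. By (10), the exact procedure needs more than $J$ trials with probability at most $(7/8)^J$. So all $B$ blocks agree with exact independent samples, except with probability $\varepsilon(J,\eta)$. The vector $(R_1,\dots,R_B,o)$ in Step 4 has density proportional to $\prod_\beta R_\beta^N$. The product form in Appendix D completes the proof.

(b) In both cases $\varphi$ is independent of $(\sigma,p,y)$. In the second case we use that 4 divides $q$. Thus $(p,y,\varphi)$ and $(\pi p,y,\varphi)$ have the same distribution. A constant table satisfies $A_\xi^\pi=A_\xi$, so the acceptance rule is invariant under $\pi$. The default point is fixed by $\pi$. Hence each block has a $\pi$-invariant distribution. The blocks are independent of each other and of $(R_1,\dots,R_B,o)$, which proves the claim. ∎

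### E.1 Proof of Theorem 4

Run the reduction with $J=r$. The learner reads at most $T$ samples, so $T+4$ samples suffice.

**Step 1.** Suppose that the input pairs are uniform. They remain uniform after the shifts. By Lemma 1(b), the generated samples are i.i.d. from a distribution that is invariant under all $\pi_I$. Given $h$, $I$ and $I'$, the two factors in (8) are independent and have mean zero. The answer is therefore "LWE" with probability exactly $1/2$.

**Step 2.** Suppose that the input consists of LWE pairs with secret $s$. The secrets $s^\beta=s+\tilde s^\beta$ are independent and uniform. By Lemma 1(a), replacing all the generated samples with exact samples from $\mu_K$ changes any probability by at most $(T+4)\varepsilon(r,\eta)$.

With exact samples, the mean of (8) given $\mathbf s$ and $\widehat E$ is
$$\frac12+\frac14\big(\mu_K(\widehat E)-\mu_{K'}(\widehat E)\big)^2+\frac14\big(\mu_K(\widehat E)-U_K(\widehat E)\big)^2\ge\frac12+\frac14\mathrm{gap}_K(\widehat E)^2.$$

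**Step 3.** It remains to account for finite precision. Generate uniform points of simplices as spacings of uniform variables. Truncate these variables, the heights $y$ and the labels $b$ to $Q$ binary digits.

In the program for $A_\xi$, every nonzero coefficient is at least $1/2$ and every right-hand side is at most $N/2$. Capping all variables at $N$ thus preserves feasibility, so the value is $N$-Lipschitz in $p$ for the norm $\|\cdot\|_1$. A change of $\xi$ by $\epsilon$ is repaired by raising $v$ by $4\epsilon$. On rational data the value is computable exactly in polynomial time. Hence every number in the sampler is computed with error at most $\mathrm{poly}(d)2^{-Q}$.

The truncated run can differ from the exact run only if two compared numbers, or an output coordinate and a multiple of $2^{-T}$, lie within this error. For each comparison, this has probability at most $\mathrm{poly}(d)2^{-Q}$.

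Each output coordinate is either a coordinate of $o$, or a radius $R_\beta$ times an independent factor. Coordinates of $o$ and radii have densities at most $d$. Apart from the exact default value 0, the factor exceeds $2^{-Q/2}$ except with probability $\mathrm{poly}(d)2^{-Q/2}$. So the two runs differ with total probability at most $\mathrm{poly}(T,d)2^{T-Q/2}$. A choice of $Q=\mathrm{poly}(T,d)$ makes this at most $\varepsilon(r,\eta)/2$ in each of the two cases.

The reduction has size $\mathrm{poly}(T,d)$ and advantage at least $\frac14\mathbb E[\mathrm{gap}_K(\widehat E)^2]-(T+5)\varepsilon(r,\eta)$. ∎

### E.2 Proofs of Theorem 5 and Corollary 1

**Step 1.** The choice of $\nu$ gives $m<D(\nu+1)=O(r^{91})=O(\nu^{182})$. In particular, $r\ge m^{1/100}$ for large $m$. If $\delta\ge2^{-r/10}$ and $r$ is large, then $e^{-2r}\le\delta/2$ and $e^r\delta^2/4\ge2^r$. Theorem 3 therefore shows that
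$$\mathrm{gap}_K(E)\le\delta/2\quad\Longrightarrow\quad E\text{ fails at level }\delta.\tag{16}$$
All the levels $\delta$ in Theorems 5 and 6 satisfy $\delta\ge2^{-r/10}$ for large $m$.

**Step 2.** Suppose that an algorithm running in time $T$ fails at level $\delta$ with probability less than $1-\delta$. By (16), its gap exceeds $\delta/2$ with probability more than $\delta$. Theorem 4 then gives a circuit of size $\mathrm{poly}(T,d)$ with advantage at least
$$\delta^3/16-(T+5)\varepsilon(r,\eta).\tag{17}$$

In case (a), the quantities $d$, $T$ and $1/\delta$ are bounded by polynomials in $\nu$. Take $\eta=\nu^{-C'}$ for a sufficiently large constant $C'$. Then (17) is at least $\delta^3/32$ for large $d$. If this happened for infinitely many $d$, it would contradict Assumption 1(a).

In case (b), we have $d\le T=1/\delta=2^{m^{c_1}}$ and $m^{c_1}=o(\nu^{c_0})$. Take $\eta=2^{-\nu^{c_0}}$. The circuit has size $2^{o(\nu^{c_0})}$, and (17) is at least $\delta^3/32=2^{-o(\nu^{c_0})}$. This contradicts Assumption 1(b), and Theorem 5 follows.

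**Step 3.** For Corollary 1, suppose that such a learner exists. Convert $\widehat K$ into a circuit that rounds a test point to $Q$ digits and decides membership by linear programming. Because $\widehat K$ is convex, rounding changes $\widehat K\cap[0,1]^d$ by a set of volume at most $2^{O(d)-Q}$. By Theorem 3, $\mathrm{vol}(K)\ge(2d)^{-d}$. For a suitable polynomial $Q$, with probability at least $1/2$ the resulting region satisfies
$$\mu_K(E)\ge(1-\epsilon)/2,\qquad\mathrm{vol}(E)\le3\,\mathrm{vol}(K).$$
This violates (F2) and contradicts Theorem 5(a). Under Assumption 1(b), apply Theorem 5(b) with $m=\lceil(\log_2d)^{2/c_1}\rceil$, for which $2^{m^{c_1}}$ exceeds every polynomial in $d$. ∎

### E.3 Proof of Theorem 6

Let $J=\lfloor\nu/4\rfloor$. Let $\mu_0$ be the output distribution of the sampler when the pairs are uniform on $\mathbb Z_q^\nu\times q^{-1}\mathbb Z/\mathbb Z$. It does not depend on $\mathbf s$, and by Lemma 1(b) it is invariant under every $\pi_I$.

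**Step 1.** Draw $\mathbf s$ uniformly, and then draw $X,X'$ independently from $\mu_{K_{\mathbf s}}$. We claim that the distribution of $(X,X')$ is within total variation
$$\varepsilon_1=2\varepsilon(J,0)+B2^{-\nu/2}$$
of $\mu_0\otimes\mu_0$.

By Lemma 1(a), at a cost of $2\varepsilon(J,0)$ we may generate $X,X'$ with the sampler from noise-free LWE pairs. Each block then uses $2J$ vectors $a$. These are linearly independent modulo 2, except with probability at most $2^{2J-\nu}\le2^{-\nu/2}$.

When they are independent, the matrix with these rows has an odd maximal minor, so it maps $\mathbb Z_q^\nu$ onto $\mathbb Z_q^{2J}$. Since $s^\beta$ is uniform, the $2J$ labels are then independent and uniform on $q^{-1}\mathbb Z/\mathbb Z$. The secrets of different blocks are independent, and the claim follows.

**Step 2.** Since $\frac14\log_2(8/7)>1/25$ and $B=\mathrm{poly}(\nu)$, we have $8\varepsilon_1\le2^{-\nu/25}$ for large $\nu$. Write $\mu(\psi)=\int\psi\,d\mu$. For every fixed $\psi:\mathbb R^d\to[-1,1]$, Step 1 gives
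$$\mathbb E_{\mathbf s}\big(\mu_K(\psi)-\mu_0(\psi)\big)^2=\mathbb E\big[(\psi(X)-\mu_0(\psi))(\psi(X')-\mu_0(\psi))\big]\le8\varepsilon_1\le2^{-\nu/25}.$$
With $\tau=2^{-\nu/100}$, Markov's inequality yields
$$\Pr_{\mathbf s}\big[|\mu_K(\psi)-\mu_0(\psi)|>\tau\big]\le\tau^2.\tag{18}$$
Because $m=O(\nu^{182})$, we have $\tau\le\delta/4$ for large $m$.

**Step 3.** Let the oracle answer $\mu_0(\psi)$ whenever this answer is valid, and $\mu_K(\psi)$ otherwise. Fix the coins of the algorithm, and consider the run in which every answer is $\mu_0(\psi)$. Its queries and its output $E$ do not depend on $\mathbf s$. Add to its queries the three functions
$$\mathbf 1_E,\qquad\mathbf 1_E\circ\pi_{[B]},\qquad2^{-B}\sum_I\mathbf 1_E\circ\pi_I.$$
Their means under $\mu_K$ are $\mu_K(E)$, $\mu_{K'}(E)$ and $U_K(E)$. Their means under $\mu_0$ are all equal.

By (18), except with probability $(1/\delta+3)\tau^2\le\delta$, every function on the enlarged list satisfies $|\mu_K(\psi)-\mu_0(\psi)|\le\tau$. On this event the actual run coincides with the run just considered, and $\mathrm{gap}_K(E)\le2\tau\le\delta/2$. By (16), the output fails at level $\delta$. Averaging over the coins completes the proof. ∎
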